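# The Best Data Confidence Region for Strict Bounds: Convexity and Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strict bounds turn any set that contains the data errors with probability $1-\alpha$ into simultaneous confidence intervals for functionals of an unknown model. The sets in common use are convex. This paper asks whether a nonconvex set can give much shorter intervals when the errors are Gaussian, the functionals are linear, $\alpha\le1/4$, and the prior information is a ball in $L_p$. For $1<p<\infty$ it cannot. A single convex program yields an intersection of slabs that minimizes the length of the longest interval, among all measurable sets, within a factor depending only on $p$ and $\alpha$. For $p=1$ and $p=\infty$ there are problems in which a nonconvex set beats every convex set by an arbitrarily large factor. Both statements hold for the worst data, and also in expectation at the least favorable model.

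**Keywords.** Strict bounds, simultaneous confidence intervals, data misfit, Gaussian couplings, UMD spaces.

## 0 Preamble

Suppose a model is known to satisfy $|x(t)|\le1$, and we want a 99.9% confidence envelope for a family of its linear functionals. Section 7 constructs a problem of this kind with the following property. If the true model is zero and misfit to the data is measured by *any* convex function, then with probability at least 99.7% the envelope has width at least 1 somewhere. A nonconvex measure of misfit gives an envelope, at the same confidence level, whose width never exceeds 0.001.

If the pointwise bound is replaced by a bound on $\int x^2$, such ratios cannot be made arbitrarily large, however many data and functionals there are. This paper explains the difference.

## 1 Introduction

The strict bounds formalism, as set out by Stark [15], starts from a confidence region $\Xi$ for the data errors. A model is acceptable if it meets the prior constraints and its residual lies in $\Xi$. The range of a functional over the acceptable models is a confidence interval. Coverage requires nothing of the shape of $\Xi$, but computation by duality relies on convexity. Stark works with balls and slabs, and leaves open the optimal choice of $\Xi$ among all sets [15, sections 2.3 and 9]. Does the restriction to convex sets cost anything?

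There is reason to expect not. Convex acceptance regions form a complete class for testing a simple hypothesis about a Gaussian mean (Birnbaum [3]). That theorem does not apply here, however: to exclude one value of a functional, we must reject all models with that value at once.

The closest earlier results are these:

- *One functional.* Backus [1] uses a slab. Donoho [5] shows that affine procedures are optimal within a constant factor for convex priors. Batlle *et al.* [2] improve the calibration of optimization-based intervals.
- *$N$ functionals.* Juditsky and Nemirovski [10, 11] study linear and polyhedral estimates. For the largest of $N$ errors, linear estimates are minimax within a factor $O(\sqrt{\ln N})$ [10]. Every $\Xi$ yields an estimator, so this limits what a nonconvex region can gain. I know of no published bound independent of the numbers of data and functionals, even for a quadratic prior bound, and of no example with an unbounded gain.
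- *Large sets in Gaussian space.* Talagrand [16] asked whether a sum of boundedly many copies of a large set contains a large convex set, and showed that two copies do not suffice. Hua, Song and Tudose [8] answer his question affirmatively. Section 8 explains why neither result decides ours.

We remove the factor $\sqrt{\ln N}$ from the comparison of regions when the prior is a ball in a UMD space, a class that includes Hilbert space and $L_p$, $1<p<\infty$. We also show that no constant can replace it in $L_1$ or $L_\infty$.

Section 2 states the results. Section 3 extracts a random model from a dual problem. Section 4 introduces coupling in its simplest form, and section 5 gives the general construction. Section 6 completes the proof for UMD spaces. Section 7 constructs the examples in $L_1$ and $L_\infty$. Section 8 discusses limitations and related work. Appendix A proves a fact about three normal variables.

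## 2 The Choice of Region

### 2.1 Notation

The model $x_0$ lies in the closed unit ball $\mathsf C$ of a real Banach space $\mathsf X$. We observe
$$\delta=\mathbf f[x_0]+\epsilon,$$
where $\mathbf f:\mathsf X\to\mathbf R^n$ is bounded and linear, and $\epsilon$ has the standard Gaussian law $\gamma$. Other centers, radii and nonsingular covariances reduce to this case. The Euclidean norm is $|\cdot|$, probability is $\wp$, and $\varphi$ is the standard normal density.

The functionals of interest are $H_1,\dots,H_N\in\mathsf X^*$, with any weights absorbed into them. Put $|y|_H=\max_i|H_i[y]|$.

The space $\mathsf X$ is *UMD with constant* $\beta\ge1$ if
$$E\Big\|\sum_j\pm d_j\Big\|^4\le\beta^4\,E\Big\|\sum_jd_j\Big\|^4 \tag{1}$$
for all finite $\mathsf X$-valued martingale difference sequences and all fixed signs. For $1<p<\infty$, $L_p$ is UMD with a constant depending only on $p$, and UMD spaces are reflexive [9, chapter 4].

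Mutual information is $I$ and relative entropy is $\mathrm{KL}$, with natural logarithms. For a random vector $\xi\in\mathbf R^n$, put $K(\xi\mid T)=E\,\mathrm{KL}(\mathrm{law}(\xi\mid T)\,\|\,\gamma)\ge0$. The chain rule reads
$$K(\xi\mid T,U)=K(\xi\mid T)+I(\xi;U\mid T). \tag{2}$$

### 2.2 Lengths

A *$1-\alpha$ region* is a Borel set $\Xi\subset\mathbf R^n$ with $\gamma(\Xi)\ge1-\alpha$. A model $x\in\mathsf C$ is *acceptable* if $\delta-\mathbf f[x]\in\Xi$. The strict bounds on $H$ have length
$$\ell(H,\Xi,\delta)=\sup\{H[x-x']: x,x'\text{ acceptable}\},$$
taken to be zero if no model is acceptable. The width of the envelope is
$$L(\Xi,\delta)=\max_i\ell(H_i,\Xi,\delta).$$
In every problem below, the image of $\mathsf C$ under $(\mathbf f,H_1,\dots,H_N)$ is compact. Thus $\{L>t\}$ is a projection of a Borel set, and $L$ is Lebesgue measurable in $\delta$.

### 2.3 Results

For $\lambda_1,\dots,\lambda_N\in\mathbf R^n$, put $\Lambda(\xi)=\max_i|\lambda_i\cdot\xi|$. Consider the finite-dimensional convex program
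$$V=\min_{\lambda_1,\dots,\lambda_N}\Big\{\max_i\|H_i-\lambda_i\cdot\mathbf f\|+E\Lambda(\epsilon)\Big\}. \tag{3}$$
Section 3 shows that the minimum is attained. From now on $\Lambda$ refers to a minimizer. Let $c_\alpha=1+\sqrt{\pi\ln(1/\alpha)}$ and
$$\Xi_*=\{\xi:\Lambda(\xi)\le c_\alpha E\Lambda(\epsilon)\}.$$

**Theorem 1.** *Let $\mathsf X$ be UMD with constant $\beta$, and let $0<\alpha\le1/2$.*

*(a) $\Xi_*$ is a $1-\alpha$ region, and $L(\Xi_*,\delta)\le2c_\alpha V$ for all $\delta$.*

*(b) For every $1-\alpha$ region $\Xi$ and every $0<\eta<1$, when $x_0=0$,*
$$\wp\Big\{L(\Xi,\delta)\ge\frac{\eta^2V}{2500\beta^2}\Big\}\ge1-\alpha-\eta.$$

*(c) For every $1-\alpha$ region $\Xi$ there is a closed, convex, symmetric $1-\alpha$ region $\Xi'$ such that, for all $H\in\mathsf X^*$ at once,*
$$\sup_\delta\ell(H,\Xi',\delta)\le20000\,c_\alpha\beta^2\,\sup_\delta\ell(H,\Xi,\delta).$$

Take $\eta=1/4$ in (b). Then $\Xi_*$ minimizes both $\sup_\delta L$ and $\sup_{x_0}EL$ over all $1-\alpha$ regions, within an absolute multiple of $c_\alpha\beta^2$.

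**Theorem 2.** *Let $\mathsf X$ be $L_1[0,1]$ or $L_\infty[0,1]$, let $0<\alpha\le1/4$, and let $0<\rho\le1$. There are $\mathbf f$ and $H_1,\dots,H_N$, all given by integration against step functions, such that:*

*(a) some $1-\alpha$ region has $L(\Xi,\delta)\le\rho$ for all $\delta$;*

*(b) every convex $1-\alpha$ region has $\wp\{L(\Xi,\delta)\ge1\}\ge1-3\alpha$ when $x_0=0$.*

*For $L_1$, the gain $1/\rho$ is at least $c\sqrt{\ln\ln n}$, where $c>0$ depends only on $\alpha$.*

Part (a) of Theorem 1 is immediate. A function of $\epsilon$ with Lipschitz constant $s>0$ has variance at most $s^2$, and exceeds its mean by more than $st$ with probability at most $e^{-t^2/2}$ [4]. The function $\Lambda$ has Lipschitz constant $\max_i|\lambda_i|\le\sqrt{\pi/2}\,E\Lambda(\epsilon)$. Hence $\gamma(\Xi_*)\ge1-\alpha$, and
$$E\Lambda(\epsilon)^2\le4\,(E\Lambda(\epsilon))^2. \tag{4}$$
For every $y\in\mathsf X$,
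$$|y|_H\le\|y\|\max_i\|H_i-\lambda_i\cdot\mathbf f\|+\Lambda(\mathbf f[y]). \tag{5}$$
Apply (5) to the difference of two acceptable models. □

## 3 Duality and a Random Model

Consider the set of points
$$(t,u)=\Big(\sum_iH_i[x_i],\ \big(E[\phi_i(\epsilon)\epsilon]-\mathbf f[x_i]\big)_{i=1}^N\Big),$$
where $\sum_i\|x_i\|\le1$ and the measurable functions $\phi_i$ satisfy $\sum_i|\phi_i|\le1$. This set is convex and bounded. Its projection on the second factor contains a neighborhood of zero: take $x_i=0$, and let the $\phi_i$ be small multiples of signs of linear functions.

The supremum of $t$ for given $u$ is therefore concave and finite near $u=0$, so it has a supergradient there. Consequently
$$\sup\{t:u=0\}=\min_\lambda\,\sup_{(t,u)}\Big(t+\sum_i\lambda_i\cdot u_i\Big).$$
The inner supremum is the objective in (3), so both sides equal $V$.

Choose $x_i,\phi_i$ with $u=0$ and $\sum_iH_i[x_i]\ge2V/3$. Since $\sum_i\max(\|x_i\|,E|\phi_i|)\le2$, there are probabilities $q_i\ge\frac12\max(\|x_i\|,E|\phi_i|)$ that sum to one. Discard any $i$ with $q_i=0$. Let $\theta=(i,\pm)$ with probability $q_i/2$, and set
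$$b=\pm\frac{x_i}{2q_i},\qquad H_\theta=\pm H_i.$$
Then
$$b\in\mathsf C,\qquad Eb=0,\qquad EH_\theta[b]\ge V/3. \tag{6}$$

The vector $\mathbf f[b]$ is subgaussian. Indeed, $\psi=\cosh-1$ is even and convex with $\psi(0)=0$, and the measure $|\phi_i|\,d\gamma/2q_i$ has mass at most one. For $v\in\mathbf R^n$, Jensen's inequality gives
$$Ee^{v\cdot\mathbf f[b]}-1=\sum_iq_i\,\psi\Big(\frac{E[\phi_i(\epsilon)\,v\cdot\epsilon]}{2q_i}\Big)\le E\psi(v\cdot\epsilon)=e^{|v|^2/2}-1. \tag{7}$$

Call a random element $J$ of a standard Borel space, jointly distributed with $\theta$, a *report*. Its *value* is
$$Q(J)=E\,H_\theta[E(b\mid J)].$$
The value depends only on the law of $(\theta,J)$. A constant report has value zero, and $Q(\theta)\ge V/3$.

A report that carries little information predicts small data:
$$E\,|\mathbf f[E(b\mid J)]|^2\le2I(\theta;J). \tag{8}$$
To see this, use the Donsker–Varadhan inequality $E_{P'}g\le\mathrm{KL}(P'\|P)+\ln E_Pe^g$ [4]. Let $P$ be the law of $\theta$ and $P'$ its law given $J$. Take $g=v\cdot\mathbf f[b]$ with $v=E_{P'}\mathbf f[b]$. By (7), $|v|^2/2\le\mathrm{KL}(P'\|P)$. Now average over $J$. □

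## 4 Naive Coupling

Throughout sections 4 to 6.1, fix a Borel set $A$ with $\gamma(A)\ge\eta$, where $0<\eta<1$. Let $\nu$ be $\gamma$ conditioned on $A$, and let $\kappa=\ln(1/\eta)$, so that $\mathrm{KL}(\nu\|\gamma)\le\kappa$. Put
$$w=\sup\{|y|_H: y\in\mathsf C,\ \mathbf f[y]\in A-A\}. \tag{9}$$
We aim to bound $V$ by a multiple of $w$.

### 4.1 Reports with Little Information

For every $y\in\mathsf C$,
$$|y|_H\le\frac{2w}{\eta}\max(1,|\mathbf f[y]|). \tag{10}$$
This is clear if $\mathbf f[y]=0$. Otherwise, by Fubini's theorem, some line parallel to $\mathbf f[y]$ meets $A$ in a set of one-dimensional Gaussian measure at least $\eta$. Put $h=\min(1,|\mathbf f[y]|)$, and cut the line at the multiples of $h$. The upper Riemann sum of $\varphi$ for this partition is at most $1+2h\varphi(0)<2$. Hence some interval meets $A$ in length more than $\eta h/2$.

That interval contains two points of $A$ at a distance $t\in[\eta h/2,h]$. The model $ty/|\mathbf f[y]|$ competes in (9), which proves (10). □

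Combining (8) and (10), and using $\eta\sqrt{8\ln(1/\eta)}<2$, we find
$$I(\theta;J)\le4\kappa\quad\Longrightarrow\quad Q(J)\le\frac{2w}\eta\big(1+\sqrt{8\kappa}\big)\le\frac{6w}{\eta^2}. \tag{11}$$

### 4.2 One Resampling

This subsection is motivation only. Draw $\xi$ from $\nu$, independently of $\theta$, and form $z=\xi+\sigma\mathbf f[b]$ with $0<\sigma\le1/2$. Draw $b'$ afresh from the law of $b$ given $z$. Then $z-\sigma\mathbf f[b']$ also has law $\nu$, so $\sigma(b-b')$ competes in (9). Taking the expectation of $H_\theta[b-b']$ gives
$$Q(\theta)-Q(z)\le w/\sigma.$$

We have exchanged $\theta$ for a less informative report at a cost of $w/\sigma$. We could repeat this until (11) applies, but the number of repetitions would grow with $N$. The remedy is to degrade many reports with a single coupling, so that they share the cost.

## 5 Coupling Along a Ladder

A *ladder of height $a$* is a sequence of reports $J_1,\dots,J_m$ such that $\theta,J_m,J_{m-1},\dots,J_1$ is a Markov chain and
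$$I(\theta;J_j)\le a_j\equiv4^{j-1}a.$$

**Lemma.** *Let $\mathsf X$ be UMD with constant $\beta$, and let $0<\sigma\le8^{-1/2}$. For every ladder $J_1,\dots,J_m$ of height $a\ge8\kappa$, there are a ladder $\tilde J_1,\dots,\tilde J_m$ of height $a/2$, a random model $y$, and random vectors $\xi,\xi'$, each with law $\nu$, such that*
$$\mathbf f[y]=\xi'-\xi,\qquad E\|y\|^4\le(2\sigma\beta)^4,\qquad EH_\theta[y]=\sigma\sum_{j=1}^m\big(Q(J_j)-Q(\tilde J_j)\big). \tag{12}$$

The proof occupies the rest of this section. All its random models lie in the finite-dimensional span of the values of $b$.

### 5.1 The Construction

Let $J_0$ be constant, and put $y_j=E(b\mid J_j)$ and $d_j=y_j-y_{j-1}$. By the Markov property, $(y_j)$ is a martingale in $\mathsf C$, with $y_0=0$.

Draw $\xi_0$ from $\nu$, independently of $\theta$ and the ladder, and let $T_0=J_0$. For $j=1,\dots,m$:

1. Put $z_j=\xi_{j-1}+\sigma\mathbf f[d_j]$ and $\hat J_j=(T_{j-1},z_j)$.
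2. Using fresh randomness, draw $d_j'$ from the law of $d_j$ given $\hat J_j$.
3. Put $\xi_j=z_j-\sigma\mathbf f[d_j']$ and $T_j=(T_{j-1},J_j,d_j')$.

Two properties will be used repeatedly.

**(A)** The triple $(T_j,\xi_j,z_j)$ is a function of $J_1,\dots,J_j$ and independent randomness. Given $J_j$, it is therefore independent of $(\theta,J_{j+1},\dots,J_m)$. Since $T_{j-1}$ contains $J_{j-1}$, it follows that $\xi_{j-1}$ is independent of $(\theta,J_j,d_j)$ given $T_{j-1}$. It also follows that
$$E(d_j\mid T_{j-1},\xi_{j-1})=0,\qquad E(y_j\mid\hat J_j)=E(b\mid\hat J_j).$$

**(B)** Given $\hat J_j$, the models $d_j$ and $d_j'$ are independent and identically distributed. Hence they are exchangeable given $T_{j-1}$, and $(T_{j-1},\xi_j,d_j')$ has the same law as $(T_{j-1},\xi_{j-1},d_j)$.

By (B), every $\xi_j$ has law $\nu$. Set
$$y=\sigma\sum_j(d_j-d_j'),\qquad\xi=\xi_0,\qquad\xi'=\xi_m.$$
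Then $\mathbf f[y]=\xi'-\xi$.

Given $\hat J_j$, the draw $d_j'$ is independent of $\theta$, and by (A) its mean is $E(b\mid\hat J_j)-y_{j-1}$. Thus
$$EH_\theta[d_j-d_j']=Q(J_j)-Q(\hat J_j). \tag{13}$$

### 5.2 The Norm of $y$

We use a standard device from decoupling theory [13, 14]. By (A) and (B), the sequence
$$\tfrac12(d_1+d_1'),\ \tfrac12(d_1-d_1'),\ \tfrac12(d_2+d_2'),\ \tfrac12(d_2-d_2'),\ \dots$$
consists of martingale differences. The filtration is generated in turn by $T_{j-1}$, by $(T_{j-1},d_j+d_j')$, and by $T_j$.

The sum of the sequence is $y_m\in\mathsf C$. Changing every second sign turns the sum into $\sum_jd_j'$. By (1),
$$(E\|y\|^4)^{1/4}\le\sigma(1+\beta)\le2\sigma\beta.$$
This is the only estimate that uses the UMD property.

### 5.3 The Information Is Halved

Put $\kappa_j=K(\xi_j\mid T_j)$ and $\iota_j=I(z_j;J_j\mid T_{j-1})$. We need three inequalities.

First, translating a law with mean $\bar\xi$ by $v$ adds $v\cdot\bar\xi+|v|^2/2$ to its entropy relative to $\gamma$. For the translation $\sigma\mathbf f[d_j]$, the cross term has expectation zero by (A). Orthogonality of martingale differences and (8) give $E|\mathbf f[d_j]|^2\le E|\mathbf f[y_j]|^2\le2a_j$. So, by (2),
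$$\iota_j\le K(z_j\mid T_{j-1},J_j)=\kappa_{j-1}+\tfrac12\sigma^2E|\mathbf f[d_j]|^2\le\kappa_{j-1}+a_j/8. \tag{14}$$

Second, (B) and (A) give $K(\xi_j\mid T_{j-1},d_j')=K(\xi_{j-1}\mid T_{j-1},d_j)=\kappa_{j-1}$. Given $d_j'$, the vectors $\xi_j$ and $z_j$ determine each other. By (2),
$$\begin{aligned}\kappa_j&=\kappa_{j-1}+I(z_j;J_j\mid T_{j-1},d_j')\\&\le\kappa_{j-1}+I(z_j,d_j';J_j\mid T_{j-1})=\kappa_{j-1}+\iota_j.\end{aligned} \tag{15}$$
The last equality holds because $d_j'$ is independent of $J_j$ given $(T_{j-1},z_j)$.

Third, the chain rule, (A), and the data processing inequality give
$$I(\theta;\hat J_j)=I(\theta;T_{j-1})+I(\theta;z_j\mid T_{j-1})\le a_j/4+\iota_j. \tag{16}$$

Now $\kappa_0\le\kappa\le a_1/8$. If $\kappa_{j-1}\le a_j/8$, then (14) gives $\iota_j\le a_j/4$, and (15) gives $\kappa_j\le3a_j/8\le a_{j+1}/8$. By induction $\iota_j\le a_j/4$ for all $j$, and (16) yields
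$$I(\theta;\hat J_j)\le a_j/2.$$

### 5.4 The New Ladder

The reports $\hat J_j$ need not form a Markov chain, so we regenerate them. Let $P_j$ be the law of $\hat J_j$ given $J_j$. By (A), conditioning on $\theta$ as well does not change it.

Put $\tilde J_m=\hat J_m$. Given $\tilde J_j$ with $j\ge2$, read off its $J_{j-1}$ coordinate and apply $P_{j-1}$ with fresh randomness to obtain $\tilde J_{j-1}$. Then $\theta,\tilde J_m,\dots,\tilde J_1$ is a Markov chain. By downward induction, $(\theta,\tilde J_j)$ has the law of $(\theta,\hat J_j)$. The new reports therefore form a ladder of height $a/2$, and summing (13) completes (12). □

## 6 Prior Balls in UMD Spaces

### 6.1 The Basic Inequality

We show that
$$V\le2400\,\beta^2w/\eta^2. \tag{17}$$

Apply the Lemma with $\sigma=\sqrt\eta/(192\beta^2)$. On the event $\|y\|\le1$ we have $H_\theta[y]\le w$ almost surely. The complementary event has probability at most $(2\sigma\beta)^4$. On it we use (5), together with $\Lambda(\mathbf f[y])\le\Lambda(\xi)+\Lambda(\xi')$. Since $\nu\le\gamma/\eta$, inequality (4) and the Cauchy–Schwarz inequality give
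$$\begin{aligned}E\big[|y|_H;\ \|y\|>1\big]&\le(2\sigma\beta)^4\max_i\|H_i-\lambda_i\cdot\mathbf f\|+\frac{4(2\sigma\beta)^2}{\sqrt\eta}E\Lambda(\epsilon)\\&\le\frac{16\sigma^2\beta^2}{\sqrt\eta}V=\frac{\sigma V}{12}.\end{aligned}$$
By (12), one application of the Lemma lowers the total value $\sum_jQ(J_j)$ by at most $w/\sigma+V/12$. This bound does not depend on the length of the ladder.

Take a ladder of length $m$ and height $16\kappa$. Two applications produce a ladder of height $4\kappa$. Delete its first report, whose value is at most $6w/\eta^2$ by (11). What remains is a ladder of length $m-1$ and height $16\kappa$. Repeating until nothing is left, we obtain
$$\sum_{j=1}^mQ(J_j)\le m\Big(\frac{2w}\sigma+\frac V6+\frac{6w}{\eta^2}\Big). \tag{18}$$

Choose $k$ so that $4^k\cdot16\kappa$ exceeds the entropy of $\theta$. Let $J_1,\dots,J_k$ be constant, and let $J_{k+1}=\dots=J_m=\theta$. This is a ladder of height $16\kappa$, with total value at least $(m-k)V/3$. Divide (18) by $m$ and let $m\to\infty$:
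$$V\le\frac{12w}\sigma+\frac{36w}{\eta^2}\le\frac{2400\,\beta^2w}{\eta^2}.\qquad\square$$

### 6.2 Typical Data

We prove Theorem 1(b), assuming as we may that $V>0$. Put $t=\eta^2V/(2500\beta^2)$. Let $A$ be a Borel subset of $\{\xi\in\Xi:L(\Xi,\xi)<t\}$ with the same measure.

Suppose $y\in\mathsf C$ and $\mathbf f[y]=\xi-\xi'$ with $\xi,\xi'\in A$. For the data $\delta=\xi$, both $0$ and $y$ are acceptable, so $|y|_H<t$. Hence $w\le t$. If $\gamma(A)\ge\eta$, then (17) gives $V\le\frac{24}{25}V$, a contradiction. Thus $\gamma(A)<\eta$, which proves (b). □

### 6.3 All Functionals at Once

We prove Theorem 1(c). Let $\mathsf T=\{H\in\mathsf X^*:\sup_\delta\ell(H,\Xi,\delta)\le1\}$. For a finite subset $\mathsf F\subset\mathsf T$, apply (17) with $A=\Xi$ and $\eta=1/2$. The argument just given shows that $w\le1$. So there are vectors $\lambda_H$ with
$$\max_{H\in\mathsf F}\|H-\lambda_H\cdot\mathbf f\|+E\max_{H\in\mathsf F}|\lambda_H\cdot\epsilon|\le9600\beta^2. \tag{19}$$

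These conditions are closed, grow stronger with $\mathsf F$, and confine each $\lambda_H$ to a fixed ball. By Tychonoff's theorem, one family $(\lambda_H)_{H\in\mathsf T}$ satisfies them all. Pass to a countable dense subset of the $\lambda_H$ and use monotone convergence. Then (19) holds with suprema over $\mathsf T$.

The proof of (a) now gives a closed, convex, symmetric $1-\alpha$ region whose lengths on $\mathsf T$ are at most $19200c_\alpha\beta^2$. Homogeneity in $H$ gives (c). □

## 7 Prior Balls in $L_1$ and $L_\infty$

The construction rests on a parity test. A long block of Gaussian errors has a small positive average of $\cos(\pi\epsilon_t/v)$. Moving every entry by $\pm v$ reverses the sign of that average. A slight admixture of other models can hide the reversal, so we arrange many blocks in series, each needing its own admixture. An $L_1$ bound cannot pay for them all.

### 7.1 The Problem in $L_1$

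Put
$$\tau=e^{-2\pi^2/\rho^2},\qquad k=\Big\lceil\max\Big(\frac{400}{\tau\rho^2},\frac1\alpha\Big)\Big\rceil,\qquad m_i=k^{3i}\quad(1\le i\le k).$$
A *word* is $s=(s_1,\dots,s_k)$ with $s_i\in\{\pm1\}^{m_i}$. Write $s_{<i}$ and $s_{\le i}$ for its prefixes. There are at most $2^{2m_i/k^3}$ prefixes $s_{<i}$.

Give each such prefix $u$ addresses $g_t(u)\in\{1,\dots,k\}$, $1\le t\le m_i$, so that distinct prefixes agree for at most a fraction $2/k$ of the $t$. Independent uniform addresses do this with positive probability. Indeed, by Hoeffding's inequality a given pair fails with probability at most $e^{-2m_i/k^2}$, and there are fewer than $e^{3m_i/k^3}$ pairs.

Divide $[0,1]$ into equal cells, one for each word, and let $\mu(s)$ be the integral of $x$ over cell $s$. The data are indexed by triples $(i,t,g)$ with $i\le k$, $t\le m_i$ and $g\le k$:
$$f_{i,t,g}[x]=\sum_{s:\ g_t(s_{<i})=g}\mu(s)\,s_{i,t}.$$
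The *block* of a prefix $u=s_{<i}$ consists of the $m_i$ coordinates $(i,t,g_t(u))$. There is one functional for each word:
$$H_s[x]=\frac1k\sum_{i=1}^kv_i(s),\qquad v_i(s)=\sum_{s':\ s'_{\le i}=s_{\le i}}\mu(s').$$
Let $x_s\in\mathsf C$ be the normalized indicator of cell $s$. Then $H_s[x_s]=1$.

We have $n\le2k^{3k+1}$, so $\ln\ln n\le2\ln k$. This is at most $\rho^{-2}$ times a constant depending only on $\alpha$, as Theorem 2 asserts.

### 7.2 A Nonconvex Region

Let $\Xi_0$ consist of the $\xi$ such that, for every block and every multiple $v$ of $1/k$ in $[\rho/2,3]$, the average of $\cos(\pi\xi_{i,t,g}/v)$ over the block is at least $\tau/2$.

For Gaussian errors, each cosine has mean $e^{-\pi^2/2v^2}\ge\tau$. Since $\tau\ge400/k$ and $m_i\ge k^3$, Hoeffding's inequality gives
$$1-\gamma(\Xi_0)\le\sum_{i=1}^k3k\exp\Big(\frac{2m_i}{k^3}-\frac{m_i\tau^2}8\Big)\le3k^2e^{-k}\le\frac\alpha2.$$

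We claim that
$$\sum_s|\mu(s)|\le3\ \text{ and }\ \mathbf f[x]\in\Xi_0-\Xi_0\quad\Longrightarrow\quad|x|_H\le\rho. \tag{20}$$

Write $\mathbf f[x]=\xi-\xi'$ with $\xi,\xi'\in\Xi_0$, and fix $s$. Let $e_i$ be the sum of $|\mu(s')|$ over the words that first differ from $s$ at level $i$. Then $\sum_ie_i\le3$. Three kinds of word contribute to $\mathbf f[x]$ on the block of $s_{<i}$:

- Words that agree with $s$ through level $i$ contribute exactly $v_i(s)s_{i,t}$.
- Words that first differ at level $i$ contribute at most $e_i$ in absolute value.
- Words that differ earlier each touch at most a fraction $2/k$ of the block. Together they contribute at most $6/k$ in average absolute value.

Suppose $|v_i(s)|\ge\rho/2$, and round $|v_i(s)|$ up to a multiple $v$ of $1/k$. Indexing the block by $t$, we have $\xi_t-\xi_t'=\pm v+r_t$, where $|r_t|$ has average at most $e_i+7/k$. Now
$$\cos(\pi\xi_t/v)+\cos(\pi\xi_t'/v)\le\pi|r_t|/v.$$
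Averaging over the block gives $\tau\le(2\pi/\rho)(e_i+7/k)$.

Summing this inequality shows that at most $20\pi/(\rho\tau)$ levels have $|v_i(s)|\ge\rho/2$. At every level $|v_i(s)|\le3$. Therefore
$$|H_s[x]|\le\frac\rho2+\frac{60\pi}{k\rho\tau}\le\rho,$$
which proves (20).

The difference of two acceptable models meets the hypotheses of (20). This proves Theorem 2(a) for $L_1$. □

### 7.3 Convex Regions

Appendix A constructs standard normal variables $\zeta,\zeta^+,\zeta^-$ with
$$\zeta-\operatorname{sgn}\zeta=\tfrac12(\zeta^++\zeta^-). \tag{21}$$

We build random vectors $\epsilon,\epsilon^+,\epsilon^-$ and a random word $s$, one level at a time. Once $s_{<i}$ is known, fill its block with independent copies of the triple (21), and let $s_{i,t}$ be the sign of the corresponding entry of $\epsilon$. At each other coordinate of level $i$, give all three vectors the same fresh standard normal value.

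Given the earlier levels, the entries of each vector at level $i$ are independent standard normals. So each vector has law $\gamma$. By construction,
$$\epsilon-\mathbf f[x_s]=\tfrac12(\epsilon^++\epsilon^-).$$

Let $\Xi$ be a convex $1-\alpha$ region. With probability at least $1-3\alpha$ it contains all three vectors, and hence $\epsilon-\mathbf f[x_s]$. For $\delta=\epsilon$, both $0$ and $x_s$ are then acceptable, so $\ell(H_s,\Xi,\delta)\ge1$. This proves Theorem 2(b) for $L_1$. □

### 7.4 Pointwise Bounds

Now let $\mathsf X=L_\infty[0,1]$, and keep the same $N$ words. Divide $[0,1]$ into $2^N$ equal cells, indexed by the assignments $\omega$ of a sign to each word. Let $x_s$ equal $\omega(s)$ on cell $\omega$. These functions are orthonormal and lie in $\mathsf C$. Put $\mu(s)=\int xx_s$, and define $f_{i,t,g}$ and $H_s$ from $\mu$ as before.

Choose $\chi$ so that $2^N$ independent standard normals all lie in $[-\chi,\chi]$ with probability at least $1-\alpha/2$. For each $\omega$, add the data functional
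$$2\chi\Big(\bar x_\omega-\sum_s\mu(s)\omega(s)\Big),$$
where $\bar x_\omega$ is the mean of $x$ on cell $\omega$. Then $\Xi_0\times[-\chi,\chi]^{2^N}$ is a $1-\alpha$ region.

If $x$ is the difference of two acceptable models, then $|\bar x_\omega|\le2$. The new data force $|\sum_s\mu(s)\omega(s)|\le3$ for every $\omega$. Hence $\sum_s|\mu(s)|\le3$, and (20) gives (a).

The new functionals vanish on each $x_s$. So the argument of section 7.3 gives (b), with the three vectors equal in the new coordinates. This completes the proof of Theorem 2. □

## 8 Discussion

With Gaussian errors and a prior ball in $L_p$, $1<p<\infty$, the program (3) solves the problem of choosing $\Xi$ up to a constant, when the criterion is the width of the envelope. This includes the quadratic bounds of Backus [1]. The solution is an infinity-norm ball in linearly transformed data, so it belongs to the family of regions allowed in [15, section 2.3]. For $L_1$ bounds and pointwise bounds, no family of convex regions suffices in general.

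These results concern orders of magnitude. The constants in Theorem 1 are far too large for numerical use, and the examples in Theorem 2 need enormous numbers of data. I do not know the true growth rate of the gain for $p=1$ or $p=\infty$, nor whether UMD is necessary in Theorem 1. Part (c) covers any weighted sum of worst-case lengths. The weighted sum of *expected* lengths, also proposed in [15], is not treated here.

**Relation to Talagrand's convexity problem.** In (9) we have only the two summands of $A-A$. We may, however, take a convex hull after imposing the prior constraint, since $|\cdot|_H$ is convex. The failure of two summands without a convex hull is Talagrand's observation [16], and a single block of section 7 is an example of that kind. The series of blocks is what makes the failure survive the convex hull. In the other direction, [8] uses more than two summands. These are unavailable to us, because a difference of two acceptable models involves only two residuals.

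**Relation to subgaussian comparison.** Take $\mathsf X=A=\mathbf R^n$, let $\mathbf f$ be the identity, and put $\sigma^2=1/8$. Let $b=\theta$ be any finitely valued random vector with $Ee^{v\cdot b}\le e^{|v|^2/2}$, and choose $H_\theta\in\{\pm H_i\}$ to attain $|b|_H$. The first and third conclusions of the Lemma do not use $b\in\mathsf C$, and here they hold for every $\kappa>0$. Each application costs at most $2\sqrt8\,E|\epsilon|_H$, and by (8) each deleted report has value $O(\sqrt\kappa)$. Counting as in (18) and letting $\kappa\to0$ gives
$$E|b|_H\le8\sqrt2\,E|\epsilon|_H.$$
Up to the constant, this is Talagrand's comparison theorem [17]. Liu [12] gives a different proof that also uses information theory, and van Handel [7] extends the comparison to all convex functions. What the ladder adds is a coupling of two error vectors whose difference is the prediction of a model of controlled norm.

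## A Three Normal Variables

We construct the triple (21). Let $\zeta$ be standard normal and $U=\zeta-\operatorname{sgn}\zeta$. For $u\ge1$ we have $\wp\{U>u\}=\wp\{\zeta>u+1\}$. On $(-1,1)$, the density of $U$ is
$$\varphi(u+1)+\varphi(u-1)=2\varphi(1)e^{-u^2/2}\cosh u.$$
This decreases in $|u|$, so it is at least $\varphi(0)+\varphi(2)>\max\varphi$.

Let $\Psi$ be the increasing map that carries the standard normal law to the law of $U$. It is odd. It equals $t-1$ for $t\ge2$, and on $(-2,2)$ its derivative is at most one by the density bound. Thus $0\le\Psi'\le1$ almost everywhere.

The remaining step is an argument usually attributed to Maurey; see Eldan [6]. Let $B,B'$ be independent Brownian motions. By Itô's formula,
$$\Psi(B_1)=\int_0^1h_t\,dB_t,\qquad h_t=E(\Psi'(B_1)\mid B_t)\in[0,1].$$
By Lévy's characterization of Brownian motion, both
$$\zeta^\pm=\int_0^1h_t\,dB_t\pm\int_0^1\sqrt{1-h_t^2}\,dB_t'$$
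are standard normal. Their average is $\Psi(B_1)$, which has the law of $U$. Finally, draw $\zeta$ from its conditional law given $U=\Psi(B_1)$. □
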